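# Recognizing Environments from Few Labeled Tasks in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-environment meta-learning trains on bandit tasks with known environments, and then classifies each new task in a short exploration phase. We ask how many labels this takes when the labeled tasks come first and unlabeled tasks follow. We consider two equally likely isotropic Gaussian environments in $\mathbb R^d$ whose unknown means are at least $\gamma$ apart. Actions lie in the unit ball, the noise is standard Gaussian, the within-environment variance per coordinate is at most one, and tasks are short: $T\ge2$ and $D=d/(T\gamma^2)\ge1$. For constant error probability, we determine up to universal constants the trade-off between labeled tasks, total tasks and exploration length. Suppose, for example, that the variance is at most $1/T$, exploration may last $T$ rounds, and $T\gamma^2$ and $D$ are large. Supervised training then needs $\Theta(D^2)$ labels, whereas self-training needs only $\Theta(D)$, which is optimal. With that many labels, $\Theta(D^2\log D)$ tasks are necessary and sufficient, and training actions fixed in advance need $\Omega(D^3)$.

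## I. Introduction

A recommendation engine learns about each user from a few noisy responses to items of its own choosing. In the stochastic linear bandit (LB) model, action $x$ has expected reward $x^\top\theta$, where $\theta$ describes the user. Meta-learning shortens the search for $\theta$ by biasing it toward what earlier users liked [1].

Moradipari et al. [2] consider users who come from distinct sub-populations, called environments. Their algorithm, MEML-OFUL, explores a new task for $T_0$ rounds, guesses its environment, and applies that environment's bias. It relies on an initial set of tasks whose environments are known.

Such labels can be expensive, while unlabeled users keep arriving. A classifier trained on a few labels may be barely better than chance, but it still suggests where to measure the next user. We ask: *how few labeled tasks can start this feedback loop, and how fast can it run?*

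We answer both questions for two Gaussian environments and short tasks (Assumptions 1 and 2). Let $D=d/(T\gamma^2)$. When the within-environment variance per coordinate is at most $1/T$, $T_0=T$, and $T\gamma^2$ and $D$ exceed a universal constant, the results are as follows.

| Training | Labeled tasks | Total tasks |
|---|---|---|
| All tasks labeled | $\Theta(D^2)$ | $\Theta(D^2)$ |
| Few labels, actions fixed in advance | $\Theta(D)$ | $\Omega(D^3)$ |
| Few labels, adaptive actions | $\Theta(D)$ | $\Theta(D^2\log D)$ |

With $o(D)$ initial labels, no number of unlabeled tasks suffices. The main technical step is to prove that the logarithm is necessary for every adaptive learner. Unlabeled tasks can destroy the log-concavity of the posterior. We restore it with auxiliary Gaussian observations, and show that their cost is no larger in order than the progress the learner could already make.

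Earlier work falls into three groups.

**Mixtures of Tasks.** Thompson sampling with a mixture prior [3] and adaptive sensing for classification [4] take the components as known. Kong et al. [5] learn a mixture from many small regression tasks with independent random covariates, so their learner cannot steer its measurements.

**Classification with Full Observations.** Gerber and Polyanskiy [6] characterize the trade-off between training and test samples in likelihood-free testing. The product term in our bound is a bandit counterpart of theirs. For two fully observed, well-separated Gaussians, clustering to constant error needs the same order of samples as supervised learning [7]. The idea of using labels mainly to name the clusters goes back to Castelli and Cover [8], and self-training is known to amplify weak classifiers [9]. We show that under bandit feedback this amplification has an unavoidable logarithmic cost.

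**Adaptive Search for a Direction.** Our algorithm is a noisy power method [10], a technique used for bandits in [11]. The burn-in cost of related nonlinear bandits is known up to logarithmic factors [12]. The closest precedent for our lower bound is the $\Omega(\log d)$ bound of Simchowitz et al. [13] for exact matrix–vector queries. Our queries are noisy scalars with hidden signs, and our proof is different. The use of Gaussian observations to gain convexity comes from stochastic localization [14].

## II. Problem Formulation

### A. Tasks and Environments

In round $t$ of a task with parameter $\theta\in\mathbb R^d$, the learner picks $x_t$ with $\|x_t\|\le1$ and observes
$$y_t=x_t^\top\theta+\xi_t,$$
where the $\xi_t$ are independent $\mathcal N(0,1)$ variables. Tasks are independent, and each has a uniform label $\nu\in\{+1,-1\}$ that names its environment.

### B. Environment Classification

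The learner faces $M$ training tasks of $T$ rounds each, one after another. It is told the labels of the first $N\le M$. It then explores a new task for $T_0\le T$ rounds and guesses its label. Every action may depend on everything observed so far. The *error* is the probability that the guess is wrong.

### C. Model Assumptions

**Assumption 1.** Given $\nu$, we have $\theta\sim\mathcal N(\mu_\nu,\sigma^2I)$. The means are unknown and satisfy $\|\mu_+-\mu_-\|\ge\gamma$. The learner knows $\gamma>0$ and $\sigma\in[0,1]$.

**Assumption 2.** Tasks are short: $2\le T\le d/\gamma^2$.

Define
$$D=\frac d{T\gamma^2},\qquad B=\frac{d(\sigma^2+1/T)}{\gamma^2},\qquad B_0=\frac{d(\sigma^2+1/T_0)}{\gamma^2},$$
so that $1\le D\le B\le B_0$. Along a random direction, means at distance $\gamma$ have squared separation about $\gamma^2/d$. Thus $B_0$ is the factor by which a direction must beat a random one to classify in $T_0$ rounds.

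Throughout, $C$ and $c$ are positive universal constants that may change between occurrences. For matrices, $\|\cdot\|$ is the operator norm.

## III. Background on MEML-OFUL

MEML-OFUL [2] averages the ridge estimates of the labeled tasks in each environment. It plays $T_0$ random actions on the new task and selects the average nearest to the resulting estimate. It then runs OFUL [15] with that average as its bias.

The exploration phase contributes $2T_0$ to its regret bound. The stated conditions ask for $T_0$ of order at least $\sqrt d/\gamma$, and for a number of labels that depends on the spread of the environments but not on $T$. Our subject is this classification step.

## IV. Self-Training Algorithm (ST-MEML)

The algorithm takes tasks in consecutive pairs and plays the same actions on both. Differences of rewards then measure $\Delta=\theta-\theta'$, which removes the unknown midpoint of the means. Write $\eta=\nu-\nu'$. Two routines are used.

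* **Probe.** Play $\tau=\lfloor T/2\rfloor$ independent uniform actions from $\{\pm d^{-1/2}\}^d$ on the pair. Return $p=\frac d\tau\sum_t(y_t-y_t')x_t$.
* **Step$(u,n)$.** On each of $n$ fresh pairs, play $u$ for $\lceil T/2\rceil$ rounds, record the mean reward difference $a$, and then probe. Return $\frac1n\sum ap-2\sigma^2u$, scaled to unit length.

The number $a$ serves as a soft pseudo-label for $\eta$. Let
$$\Lambda=\min\{D,\ DB/N\},$$
with $\Lambda=D$ if $N=0$.

**Algorithm 1: ST-MEML.** The input is a positive integer $K$. Set $n_0=\lfloor N/4\rfloor$ and $n=\lceil KDB\rceil$.

1. *Initialization.*
   * If $N\ge B$, probe $n_0$ labeled pairs. Let $u$ be $\sum\eta p$, scaled to unit length.
   * If $N<B$, set $k=\max\{1,\lceil T\sigma^2\rceil\}$ and draw a uniformly random $F\in\mathbb R^{d\times k}$ with orthonormal columns. On $n_0$ labeled pairs and then $n$ further pairs, play each column $\lfloor T/k\rfloor$ times. Each pair yields a vector $Y\in\mathbb R^k$ of mean reward differences. Let $w$ be a top unit eigenvector of $\sum YY^\top$ over the further pairs. Choose its sign so that $\sum\eta\,w^\top Y\ge0$ over the labeled pairs, and set $u=Fw$.
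2. *Amplification.* Repeat $u\leftarrow\text{Step}(u,n)$ for $L=\lceil\log_2\max\{2,\Lambda\}\rceil$ epochs.
3. *Refinement.* Set $u\leftarrow\text{Step}(u,\lceil KDB_0\rceil)$.
4. *Threshold.* Play $u$ throughout $K$ fresh tasks, and let $h$ be the mean reward.
5. *Classification.* Play $u$ for $T_0$ rounds on the new task. Output $+1$ if the mean reward exceeds $h$, and $-1$ otherwise.

## V. Sample Complexity Bounds

Define
$$M^\star=DB_0+DB\log\max\{1,\Lambda\}.$$

**Theorem V.1.** Let Assumptions 1 and 2 hold. There are universal constants $K$ and $C$ such that, if
$$B_0\le d/C,\qquad N\ge CD\qquad\text{and}\qquad M\ge CM^\star,$$
then ST-MEML uses at most $M$ training tasks and has error at most $1/10$ for every admissible pair of means.

**Theorem V.2.** Let Assumptions 1 and 2 hold. There is a universal $c>0$ such that, if
$$B_0\ge d/c,\qquad\text{or}\qquad N\le cD,\qquad\text{or}\qquad M\le cM^\star,$$
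then every learner has error at least $2/5$ for some admissible pair of means.

The condition on $B_0$ would be needed even if the means were known. The condition on $N$ is the cost of naming the two environments. In $M^\star$, the term $DB_0$ is the cost of supervised training, and the logarithmic term is the cost of the missing labels.

The next result shows that the feedback loop is essential.

**Proposition V.3.** Let Assumptions 1 and 2 hold. Suppose all training actions are fixed in advance, possibly at random, while the actions on the new task may be adaptive. There is a universal $c>0$ such that, if $D\ge1/c$, $N\le cDB_0$ and $M\le cD^2B_0$, then the error is at least $2/5$ for some admissible pair of means.

The proofs are in the appendices.

## VI. Discussion

### A. What is a label worth?

Take $\sigma^2\le1/T$ and $T_0=T$, with $T\gamma^2\ge C$. Then $B=B_0\le2D$. For $CD\le N\le D^2$, the optimal total number of tasks is
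$$\Theta\big(D^2\,[1+\log(D^2/N)]\big).$$
On average over this range, doubling the number of labels saves order $D^2$ tasks. Together with Proposition V.3, this gives the table in Section I.

### B. How short can the exploration phase be?

Let $\sigma=0$, and suppose the conditions of Theorem V.1 hold at $T_0=T$. Up to rounding, the shortest exploration phase has order
$$\frac1{\gamma^2}+\frac{d^2}{MT\gamma^4}.$$
Thus training rounds and exploration rounds trade off through their product, until $T_0$ no longer depends on the dimension.

For $\sigma=0$, the condition on the number of labels in [2] is met by one label per environment. However, for constant $\gamma$ and $T=T_0\asymp\sqrt d$, Theorem V.2 requires $\Omega(\sqrt d)$ labels and $\Omega(d)$ tasks. So the conditions recalled in Section III do not by themselves guarantee reliable classification.

### C. What is not covered?

We do not bound the regret incurred during training. The requirement $N\gtrsim D$ uses the fact that the labeled tasks come first, as they do in [2]. We leave open longer tasks, more than two environments, restricted decision sets, and the optimal dependence on a vanishing error probability.

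## Appendix A: Proof of Theorem V.1

Put $\mu=(\mu_+-\mu_-)/2$ and $v_*=\mu/\|\mu\|$. For a unit vector $u$, define its quality by $R(u)=d(u^\top v_*)^2$. We have $\|\mu\|\ge\gamma/2$, and $B_0\le d$ gives $\sigma\le\gamma$. The constants $C$ in this appendix do not depend on $K$.

### 1) One step

Suppose $v=v_*+\zeta$, where $\mathbb E(w^\top\zeta)^2\le\epsilon$ for all unit $w$. Call the event $|v_*^\top\zeta|\le1/2$ *success*. On it, $u'=v/\|v\|$ satisfies $v_*^\top u'>0$ and $1/R(u')\le(1+4\|\zeta\|^2)/d$. Hence
$$\mathbb P(\text{failure})\le4\epsilon,\qquad \mathbb E\big[\mathbf 1_{\rm success}/R(u')\big]\le1/d+4\epsilon.\tag{1}$$

For a fresh pair, $\Delta=\eta\mu+\mathcal N(0,2\sigma^2I)$ and $\mathbb E\eta^2=2$. Given $\Delta$, the variables $a$ and $p$ are independent, with means $u^\top\Delta$ and $\Delta$. Therefore
$$\mathbb E[ap]-2\sigma^2u=2(u^\top\mu)\mu.$$

For a probe action $x$ and a unit vector $w$, we have $\mathbb E_x[(x^\top\Delta)^2(x^\top w)^2]\le3\|\Delta\|^2/d^2$. It follows that
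$$\mathbb E[a^2\mid\Delta]\le(u^\top\Delta)^2+\frac4T,\qquad \mathbb E[(w^\top p)^2\mid\Delta]\le(w^\top\Delta)^2+\frac{3\|\Delta\|^2+2d}\tau.$$
The first bound has $L^2$ norm at most $C(u^\top\mu)^2(1+B/R(u))$. The second has $L^2$ norm at most $CD\|\mu\|^2$, because $\sigma\le\min\{1,\gamma\}$ and $D\ge1$.

Suppose $u^\top v_*>0$, and divide the unnormalized output of Step$(u,n')$ by $2(u^\top\mu)\|\mu\|$. By Cauchy–Schwarz and the independence of the pairs, (1) applies with
$$\epsilon=\frac{CD}{n'}\Big(1+\frac B{R(u)}\Big).\tag{2}$$

### 2) Initialization

We claim that, outside a failure event of probability at most $1/50+CD/N+C/\sqrt K$, the initial vector satisfies $u^\top v_*>0$, and that
$$\phi_0:=\mathbb E\big[\mathbf 1_{\rm success}/R(u)\big]\le(1+C\Lambda)/B.\tag{3}$$

*Case $N\ge B$.* Here $\mathbb E[\eta p]=2\mu$, so the moment bound on $p$ gives (1) with $\epsilon=CD/N=C\Lambda/B$. This proves the claim.

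*Case $N<B$.* Here $\Lambda=D$ and $k\le\min\{T,d\}$. Since $B/D=1+T\sigma^2$, we also have $B/(2D)\le k\le B/D$.

For $t<1$, a random projection satisfies $\mathbb P(\|F^\top v_*\|^2\le tk/d)\le(te^{1-t})^{k/2}$ [16, Lemma 2.2]. So, except with probability $1/50$, we have $\|F^\top v_*\|^2\ge10^{-4}k/d$. Fix such an $F$ and let $f=F^\top\mu$. Each pair yields
$$Y=\eta f+\omega\chi,\qquad\chi\sim\mathcal N(0,I_k),\qquad\omega^2=2\sigma^2+\frac2{\lfloor T/k\rfloor}\le\frac{6k}T.$$
In particular, $\omega^2\le CD\|f\|^2$. Over the $n$ further pairs, write
$$\frac{\frac1n\sum YY^\top-\omega^2I}{2\|f\|^2}=\frac{ff^\top}{\|f\|^2}+E.$$
For $n\ge k$, we have $\mathbb E\|\frac1n\sum\chi\chi^\top-I\|\le C\sqrt{k/n}$ [17, Theorem 4.7.1]. Bounding the signal and cross terms by their second moments gives
$$\mathbb E\|E\|\le C\big(n^{-1/2}+\sqrt{Dk/n}+D\sqrt{k/n}\big)\le C/\sqrt K,$$
because $n\ge KD^2k$.

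Except with probability $C/\sqrt K$, we therefore have $\|E\|\le1/4$. Comparing Rayleigh quotients then gives $(w^\top f)^2\ge\|f\|^2/2$. Thus $R(u)\ge ck\ge cB/\Lambda$, which gives (3).

It remains to check the sign. Given $F$, the labeled pairs are independent of $w$. The statistic $\frac1{n_0}\sum\eta\,w^\top Y$ has mean $2w^\top f$ and variance at most $CD\|f\|^2/n_0$. By Chebyshev's inequality, the sign is wrong with probability at most $CD/N$.

### 3) Amplification and classification

Let $\phi_l$ be the expectation of $1/R(u)$ after $l$ epochs, restricted to the event that nothing has failed. By (1) and (2), for $K$ large,
$$\phi_{l+1}\le\frac1d+\frac CK\Big(\frac1B+\phi_l\Big)\le\frac2B+\frac{\phi_l}2.$$
Hence $\phi_l\le4/B+2^{-l}\phi_0$. By (3) and the choice of $L$, we get $\phi_L\le C/B$.

Since $L\le2B$ and $\phi_0\le C$, the probability of a first failure during amplification is at most
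$$\sum_{l<L}\frac CK\Big(\frac1B+\phi_l\Big)\le\frac CK.$$
By (1) and (2) again, refinement adds failure probability at most $C/K$. The final vector satisfies
$$\mathbb E\big[\mathbf 1_{\text{no failure}}/R(u)\big]\le\frac1d+\frac C{KB_0}.$$

Given this $u$ and the new label $\nu$, the mean reward minus $h$ has expectation $\nu u^\top\mu$. Its variance is at most $2(\sigma^2+1/T_0)+(u^\top\mu)^2/K$. By Chebyshev's inequality, the guess is wrong with probability at most $8B_0/R(u)+1/K$. The total error is therefore at most
$$\frac1{50}+C\Big(\frac DN+\frac{B_0}d+\frac1{\sqrt K}\Big).$$
The algorithm uses at most $N/2+CKM^\star$ tasks, and $N\le M$. Choosing $K$ large, and then the constant in the theorem large, completes the proof. ∎

## Appendix B: Proof of Theorem V.2

### 1) The prior and the likelihood

Let $\mu_\pm=\pm sg$, where $g\sim\mathcal N(0,I_d)$ and $s=100\gamma/\sqrt d$. The Chernoff bound $\mathbb P(\|g\|^2\le td)\le(et)^{d/2}$, for $t<1$, shows that these means are admissible with probability at least $0.99$. It suffices to prove that the Bayes error is at least $0.41$. We may take the learner to be deterministic.

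Fix the past, and let $P_w$ be the law of one task's transcript when $\theta\sim\mathcal N(sw,\sigma^2I)$. Let $X$ have the actions as rows, and let $y$ be the reward vector. Integrating out $\theta$ gives, even for adaptive actions,
$$\frac{dP_w}{dP_0}=\exp\big(w^\top b-\tfrac12w^\top Vw\big),\tag{4}$$
where
$$b=sX^\top(I+\sigma^2XX^\top)^{-1}y,\qquad V=s^2X^\top(I+\sigma^2XX^\top)^{-1}X.$$
Since $\operatorname{tr}X^\top X\le T$,
$$\operatorname{tr}V\le\alpha:=10^4/D,\qquad\|V\|\le\beta:=10^4/B\le\alpha.$$
On the new task, we also have $\|V\|\le\beta_0:=10^4/B_0$.

The right side of (4) has $P_0$-expectation one. Following the method of mixtures [15], average it over $w\sim\mathcal N(0,I/t)$ with $t\ge\beta$. The average is $\det(I+V/t)^{-1/2}\exp(\frac12b^\top(tI+V)^{-1}b)$. This gives the first bound below. Averaging instead over $w\sim\mathcal N(0,mm^\top/(\beta\|m\|^2))$, for a fixed $m\neq0$, gives the second:
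$$\mathbb E_0\,e^{\|b\|^2/(4t)}\le e^{\alpha/(2t)},\qquad\mathbb E_0\,e^{(m^\top b)^2/(4\beta\|m\|^2)}\le\sqrt2.\tag{5}$$

These moments justify differentiating the expectation of (4) in $w$. One derivative gives $\mathbb E_w[b-Vw]=0$. From this, and from a second derivative at zero,
$$\mathrm{KL}(P_w\|P_{w'})=\tfrac12\mathbb E_w\big[(w-w')^\top V(w-w')\big],\qquad\mathbb E_0[bb^\top-V]=0.\tag{6}$$

### 2) Two elementary bounds

First, reveal all training labels. The posterior of $g$ is $\mathcal N(m,\Sigma)$ with $\Sigma=(I+\sum_jV_j)^{-1}$. Hence
$$\mathbb E\|m\|^2=\mathbb E\operatorname{tr}(I-\Sigma)\le\min\{d,M\alpha\}.$$
By symmetry, $z=\nu(g-m)$ is conditionally independent of the new label $\nu$, so reveal it too. The learner must now distinguish $P_{z+m}$ from $P_{z-m}$. By (6) and Pinsker's inequality,
$$\text{error}\ge\tfrac12-\tfrac12\sqrt{\beta_0\min\{d,M\alpha\}}.\tag{7}$$

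For the second bound, instead reveal $z=\nu g$ at the end of the labeled phase. This vector is independent of $\nu$. Given $z$, all unlabeled tasks and the new task can be simulated without knowing $\nu$. The learner must therefore decide between $g=z$ and $g=-z$ from the labeled phase alone.

Let $P^N_w$ be the law of that phase when $g=w$. By (6), $\mathrm{KL}(P_0^N\|P^N_{\pm z})$ has average at most $N\alpha/2$ over $z\sim\mathcal N(0,I)$. Pinsker's inequality and the triangle inequality give
$$\text{error}\ge\tfrac12-\tfrac12\sqrt{N\alpha}.\tag{8}$$

### 3) Keeping the posterior log-concave

The main bound is
$$\text{error}\ge\tfrac12-C\sqrt{\alpha+N\alpha\beta}\;e^{C\alpha\beta M}.\tag{9}$$

We use the following standard consequences of the Bakry–Émery, Herbst and Otto–Villani theorems [18], [19]. Let $\pi\propto e^{-f}$ have mean $m$ and $\nabla^2f\succeq\kappa I$ with $\kappa>0$. Then
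$$\operatorname{Cov}_\pi\preceq I/\kappa,\qquad\mathbb E_\pi e^{w^\top(g-m)}\le e^{\|w\|^2/(2\kappa)}.\tag{10}$$
Moreover, if $\pi'\propto\ell\pi$ with $\ell$ smooth and positive, the quadratic Wasserstein distance satisfies
$$W_2(\pi,\pi')\le\kappa^{-1}\big(\mathbb E_{\pi'}\|\nabla\log\ell\|^2\big)^{1/2}.\tag{11}$$
This distance bounds the distance between the means.

We condition on auxiliary observations after each unlabeled task. They maintain an observable symmetric matrix $A$ such that the posterior $\pi\propto e^{-f}$ satisfies
$$\nabla^2f\succeq I-A,\qquad\|A\|\le1/2.\tag{12}$$
After the labeled phase, (12) holds with $A=0$.

By (4), an unlabeled task multiplies the posterior by
$$\ell(g)=\cosh(b^\top g)\,e^{-g^\top Vg/2},\qquad\text{where}\quad\nabla^2\log\ell\preceq S:=bb^\top-V.$$
Call the result $\pi^\circ$. Let $J$ be the positive part of $A+S-I/2$. Reveal $J^{1/2}g+\xi$, with fresh $\xi\sim\mathcal N(0,I)$, and call the new posterior $\pi'$. Let $A'$ be $A+S$ with its eigenvalues clipped to $[-1/2,1/2]$.

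The auxiliary observation adds $J$ to the Hessian, and $A+S-J\preceq A'$. So (12) is preserved. Since $(1/2+j)^2\ge1/4+j$, comparing eigenvalues also gives
$$\|A'\|_F^2+\operatorname{tr}J\le\|A+S\|_F^2.\tag{13}$$

Let $m,m^\circ,m'$ be the means of $\pi,\pi^\circ,\pi'$. Define
$$q=\alpha+\beta\|m\|^2,\qquad\Phi=q+16\beta\|A\|_F^2,$$
and define $\Phi'$ in the same way from $m'$ and $A'$.

**Lemma B.1.** Suppose $\Phi\le1/32$, and let $G=\{\|b\|^2\le1/8\}$. Conditionally on the past,
$$\mathbb E[\Phi'\mathbf 1_G]+\mathbb P(G^c)\le(1+C\alpha\beta)\Phi.$$

*Proof.* Note that $\beta\le\alpha\le q\le1/32$.

*Change of measure.* Put $H=(m^\top b)^2+\|b\|^2$ and $r=\|b\|^2+\alpha$. Write $\|\cdot\|_p$ for the $L^p(P_0)$ norm. By (5) with $t=\alpha$ and convexity of the exponential, $\mathbb E_0e^{H/(4q)}\le2$. Consequently,
$$\|H\|_4\le Cq,\qquad\|e^H\|_4\le C,\qquad\|r\|_4\le C\alpha.\tag{14}$$

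The task's transcript has density $Z=\mathbb E_\pi\ell(g)$ relative to $P_0$. By (10) with $\kappa=1/2$,
$$1-q\le1-\tfrac12\mathbb E_\pi[g^\top Vg]\le Z\le\cosh(m^\top b)\,e^{\|b\|^2}\le e^H.$$
Together with (14), this gives $\|Z-1\|_2\le Cq$ and $\|Z\|_2\le C$.

Taking $t=\beta$ in (5) gives $P_0(G^c)\le e^{-1/(64\beta)}$. By Cauchy–Schwarz,
$$\mathbb P(G^c)\le C\beta^6.\tag{15}$$

*The matrix term.* The nuclear norm of $S$ is at most $r$, and $\mathbb E_0S=0$ by (6). Therefore
$$\mathbb E\operatorname{tr}(AS)=\mathbb E_0[(Z-1)\operatorname{tr}(AS)]\le C\alpha q,\qquad\mathbb E\|S\|_F^2\le\mathbb E_0[Zr^2]\le C\alpha^2.$$
By (13),
$$\mathbb E\big[\|A'\|_F^2+\operatorname{tr}J\big]\le\|A\|_F^2+C\alpha q.\tag{16}$$

*Movement caused by the task.* Let $\delta=W_2(\pi,\pi^\circ)$, which is finite because both laws have Gaussian tails. For any matrix $U$, an optimal coupling and (10) give
$$\big(\mathbb E_{\pi^\circ}\|Ug\|^2\big)^{1/2}\le\|Um\|+(\sqrt2+\delta)\|U\|_F.$$
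We have $\nabla\log\ell=\tanh(b^\top g)\,b-Vg$, whose norm is at most $\|bb^\top g\|+\|Vg\|$. So (11) yields
$$\delta\le2\big(\|b\|\,|m^\top b|+\|Vm\|+(\sqrt2+\delta)r\big).$$
On $G$ we have $r\le1/4$, so the term in $\delta$ can be moved to the left. Since $\|Vm\|^2\le\alpha q$, we obtain $\delta^2\le Cr(H+q)$ on $G$. By Hölder's inequality and (14),
$$\mathbb E\big[\|m^\circ-m\|^2\mathbf 1_G\big]\le C\alpha q.$$

The event $G$ is observed, so $\mathbb E[(m^\circ-m)\mathbf 1_G]=-\mathbb E[(g-m)\mathbf 1_{G^c}]$. By (10) and (15), its inner product with $m$ is at most $C\|m\|\beta^3\le C\beta^2\le C\alpha q$. Expanding the square gives
$$\mathbb E\big[\|m^\circ\|^2\mathbf 1_G\big]\le\|m\|^2+C\alpha q.\tag{17}$$

*Movement caused by the auxiliary observation.* Condition on a transcript in $G$. Then (11) applies to $\pi^\circ$ with $\kappa=1/4$. At the true $g$, the auxiliary log-likelihood has gradient $J^{1/2}\xi$. Averaging the square of (11) therefore gives $\mathbb E\|m'-m^\circ\|^2\le16\operatorname{tr}J$. Since $\mathbb Em'=m^\circ$,
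$$\mathbb E\|m'\|^2\le\|m^\circ\|^2+16\operatorname{tr}J.\tag{18}$$

Combine (17), (18) and $16$ times (16). The terms in $\operatorname{tr}J$ cancel, leaving
$$\mathbb E[\Phi'\mathbf 1_G]\le\Phi+C\alpha\beta q.$$
Finally, $\mathbb P(G^c)\le C\alpha\beta q$ by (15), and $q\le\Phi$. ∎

### 4) Completing the proof

Freeze $\Phi$ as soon as it exceeds $1/32$. If $G$ fails before then, set $\Phi=1$ and freeze it. After the labeled phase, $\mathbb E\Phi\le\alpha+N\alpha\beta$. By Lemma B.1, at the end of training,
$$\mathbb E\Phi\le(\alpha+N\alpha\beta)\,e^{C\alpha\beta M}.$$

Consider a history on which $\Phi$ is not frozen. Given its label $\nu$, the new task has density $Z_\nu=\mathbb E_\pi e^{\nu b^\top g-g^\top Vg/2}$ relative to $P_0$. By (10), $Z_\nu\le e^{\sqrt H+H}$. The bounds (14) hold for this task too. So its total variation distance from $P_0$ is
$$\mathbb E_0(Z_\nu-1)_+\le\mathbb E_0\big[(\sqrt H+H)\,e^{1+2H}\big]\le C\sqrt q.$$
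The conditional error is thus at least $1/2-C\sqrt\Phi$. For $C$ large, the same inequality holds trivially on frozen histories. Jensen's inequality proves (9).

For $c$ small, (7) handles the case $B_0\ge d/c$, and (8) handles the case $N\le cD$. Suppose now that $M\le cM^\star$. Then either $M\le2cDB_0$ or $M\le2cDB\log\max\{1,\Lambda\}$. Fix a large universal constant $\Lambda_0$, and then take $c$ small.

* If $M\le2cDB_0$ or $\Lambda\le\Lambda_0$, then $M/(DB_0)$ is small, and (7) gives error at least $0.41$.
* Otherwise, use $\alpha+N\alpha\beta\le C/\Lambda$ in (9). The error is at least $1/2-C\Lambda^{-1/4}\ge0.41$. ∎

## Appendix C: Proof of Proposition V.3

Use the prior and notation of Appendix B, and condition on the training actions. Each training matrix $V$ is then deterministic, and $b\sim\mathcal N(0,V)$ under $P_0$.

Given $g$, a labeled task has divergence $g^\top Vg/2$ from $P_0$. An unlabeled task has divergence at most
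$$\log\mathbb E_0\,\ell(g)^2=\log\cosh(g^\top Vg)\le\tfrac12(g^\top Vg)^2.$$
Since $\mathbb E(g^\top Vg)^2\le3\alpha^2$, the mutual information between $g$ and the training data is at most
$$\mathcal I=\tfrac12(N\alpha+3M\alpha^2).$$

Now let $V$ belong to the new task, and put $Q=\mathbb E[g^\top Vg]$. By (6), this task and its label add at most $Q/2$ to the mutual information.

For an independent $g'\sim\mathcal N(0,I)$ and every possible $V$, we have $\log\mathbb E_{g'}e^{g'^\top Vg'/(4\beta_0)}\le\alpha/(2\beta_0)$. Applying the Donsker–Varadhan inequality to the posterior and the prior, and averaging, gives
$$\frac Q{4\beta_0}\le\mathcal I+\frac Q2+\frac\alpha{2\beta_0}.$$
For $D$ large we have $\beta_0\le1/4$, so $Q\le8\beta_0\mathcal I+4\alpha$.

If the new task were generated by $P_0$, the error would be exactly $1/2$. The true joint law has divergence $Q/2$ from that one. By Pinsker's inequality,
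$$\text{error}\ge\frac12-C\sqrt{\frac1D+\frac N{DB_0}+\frac M{D^2B_0}},$$
which is at least $0.41$ for $c$ small. ∎
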